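# Differential Privacy on Wide Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Privelet* technique of Xiao, Wang and Gehrke publishes a table with ordinal and nominal attributes under $\epsilon$-differential privacy. Its noise variance for range-count queries is bounded by a product with one factor per attribute. The factor of a nominal attribute depends on the height of its hierarchy but not on the fanout. We ask when this product is the best that any private algorithm can achieve, and find that the fanouts decide the answer.

For any fixed number of ordinal attributes and regular hierarchies, we determine the optimal mean squared error up to a constant factor, and attain it in linear time. With $d$ hierarchies of height $h$ and fanout $f$, the optimum is $\Theta(h^{d+1}\min\{\log f,\,h^{d-1}\}/\epsilon^2)$. Hence the product bound $h^{2d}/\epsilon^2$ is tight exactly when $\log f=\Omega(h^{d-1})$. For nominal attributes we also compute the exact limit of the optimal error as the fanouts grow. It equals $1/(2\sinh^2(\epsilon/4K))$, where $K+1$ is the product of the heights.

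## I. Introduction

*A fool sees not the same tree that a wise man sees.* — William Blake.

Many attributes in statistical tables are organized in hierarchies. Addresses are grouped into towns and states, and jobs into professions and sectors. An analyst may pick one node from each hierarchy and ask how many individuals lie below both, for example how many health workers live in a given town. Such *range-count queries* may also restrict ordered attributes, like age, to intervals.

Xiao, Wang and Gehrke [1] showed how to answer all of these queries under $\epsilon$-differential privacy [2]. Their technique, *Privelet*, applies a wavelet transform along each attribute and adds Laplace noise to the coefficients. In its variance bound, an ordinal attribute with $N$ values contributes a factor $O(\log^3N)$. A hierarchy of height $h$ contributes a factor $O(h^2)$, however many children its nodes have.

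**Motivation.** Existing results suggest that the fanout is irrelevant. For a single hierarchy, the factor $h^2$ is already necessary when the fanout is two [3]. With Gaussian noise, which gives a weaker privacy guarantee, the optimal variance on a complete tree of given height varies by at most a factor of three over all fanouts [6].

Those results concern one attribute, however, and a table usually has several. Is the product of the one-dimensional bounds necessary? Does the fanout remain irrelevant? To our knowledge, these questions have not been studied. The general algorithms for linear queries [7]–[9] do not settle them. Their approximation factors are polylogarithmic in the number of queries, and so can exceed the entire effect that we want to measure.

**Our Contributions.** We give two results, both of which cover all $\epsilon$-differentially private algorithms.

First, we determine the optimal error for every combination of ordinal attributes and regular hierarchies, up to a factor that depends only on the number of attributes (Theorem 1). Table I shows three cases. With two hierarchies of height $h$, for instance, the optimal error grows from $h^3$ to $h^4$ as the fanout grows from $2$ to $2^h$, and then stops growing. A linear-time algorithm attains the optimum.

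**Table I.** Order of the error, omitting the factor $1/\epsilon^2$. Hierarchies have height $h$ and fanout $f$. Ordinal attributes have $N\le f^{h-1}$ values.

| Attributes | Bound of [1] | Optimal error |
|---|---|---|
| $d$ nominal | $h^{2d}$ | $h^{d+1}\min\{\log f,\ h^{d-1}\}$ |
| 1 nominal, 1 ordinal | $h^2\log^3N$ | $h^2\log^2N\cdot\min\{\log f,\ \log N\}$ |
| 1 nominal, 2 ordinal | $h^2\log^6N$ | $h^2\log^4N\cdot\min\{\log f,\ \log N\}$ |

Second, we find the exact value at which the growth stops when all attributes are nominal (Theorem 2). As the fanouts tend to infinity, it becomes optimal to divide the privacy budget equally among all combinations of levels and to perturb every count independently. In that limit, correlated noise, data-dependent noise and post-processing cannot improve even the constant.

Section II defines the problem and reviews *Privelet*. Section III states the two theorems. Sections IV and V prove the upper and lower bounds of Theorem 1, and Section VI proves Theorem 2. Section VII discusses related work, and Section VIII concludes.

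## II. Preliminaries

### A. Problem Definition

We adopt the setting of [1]. A table $T$ has $n$ tuples, where $n$ is public, and $d$ attributes $A_1,\dots,A_d$, each with at least two values.

- An *ordinal* attribute has an ordered domain whose size is a power of two. Its predicates are the intervals.
- The values of a *nominal* attribute are the leaves of a hierarchy. Each node gives a predicate, namely the set of leaves in its subtree.

We assume that all leaves of a hierarchy are on the same level, and that each internal node has at least two children. The *height* is the number of levels. A hierarchy is *regular* if all its fanouts lie in $[f,f^2]$ for some integer $f\ge2$, which may depend on the attribute.

A *cell* is an element of the product of the domains, and $m$ is the number of cells. The *frequency matrix* $M$ stores the number $M_x$ of tuples in each cell $x$. A range-count query chooses one predicate per attribute and counts the tuples that satisfy all of them. Let $w_x$ be the 0/1 vector that marks the queries covering $x$. The vector of true answers is then $WM=\sum_xM_xw_x$.

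**Definition 1 ($\epsilon$-Differential Privacy [2]).** An algorithm $\mathcal G$ is $\epsilon$-differentially private if $\Pr\{\mathcal G(T)\in E\}\le e^\epsilon\Pr\{\mathcal G(T')\in E\}$ for every measurable set $E$, whenever $T'$ results from replacing one tuple of $T$. ∎

**Definition 2 (Optimal Error).** The *error* of an algorithm that outputs an answer to every range-count query is
$$\max_T\ \max_q\ \mathbb E\big(\mathcal G(T)_q-(WM)_q\big)^2 .$$
We write $V_n$ for its infimum over all $\epsilon$-differentially private algorithms on tables with $n$ tuples, and set $V=\sup_nV_n$. ∎

Our lower bounds thus allow answers that are biased or mutually inconsistent. Our algorithms output an unbiased noisy frequency matrix. Throughout, $\log$ is to base 2, and running times treat $d$ as fixed and sampling a noise value as one step.

### B. Previous Approaches

Following [1], we associate two numbers with each attribute:
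$$(\mathcal P_i,\mathcal H_i)=\begin{cases}\big(1+\log|A_i|,\ \ 1+\tfrac12\log|A_i|\big)&\text{if $A_i$ is ordinal,}\\ \big(\text{height of the hierarchy},\ \ 4\big)&\text{if $A_i$ is nominal.}\end{cases}$$

*Privelet* uses the *HN transform*, which is the tensor product of a Haar transform for each ordinal attribute and a nominal wavelet transform for each hierarchy. Every coefficient $c$ has a weight $\mathcal W(c)>0$. The reconstruction map, including its mean subtraction step, is a linear left inverse of the transform. Both maps take $O(m)$ time.

**Fact 1 ([1, Theorems 2 and 3]).**

(a) If one entry of $M$ changes by 1, the changes $\Delta_c$ of the coefficients satisfy $\sum_c\mathcal W(c)|\Delta_c|\le\prod_i\mathcal P_i$.

(b) If each coefficient receives independent zero-mean noise of variance at most $\sigma^2/\mathcal W(c)^2$, then every range-count query on the reconstructed matrix has noise variance at most $\sigma^2\prod_i\mathcal H_i$. ∎

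Each individual term $\mathcal W(c)|\Delta_c|$ in (a) is at most 1. Indeed, it is a product of one-dimensional terms, whose nonzero values are $1$ for the Haar transform, and $1$, $1/2$ or $1/(2f-2)$ for the nominal transform at a node of fanout $f$.

With Laplace noise, Fact 1 gives the *product bound* of *Privelet*:
$$V\le 8\mathcal B/\epsilon^2,\qquad\text{where }\ \mathcal B=\prod_{i=1}^d\mathcal P_i^2\,\mathcal H_i .$$

## III. The Optimal Error

This section states our results in Section III-A. Section III-B then gives a reduction on which both lower bounds rely.

### A. Overview of the Results

Number the attributes so that $|A_1|\le\dots\le|A_d|$. Let $\ell_j=\log|A_j|$ and $\ell_0=1$, and define
$$\Gamma=\max_{0\le j\le d}\ \frac{\mathcal P_1\mathcal P_2\cdots\mathcal P_j}{\ell_j}.$$
The term for $j=0$ is 1, so $\Gamma\ge1$. Our first theorem says that $\Gamma$ is the factor by which the product bound can be improved.

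**Theorem 1.** For every $d$ there is a constant $c_d>0$ with the following property. If all hierarchies are regular, $0<\epsilon\le1$, and $n\ge10m\ln(8m)/\epsilon$, then
$$c_d\cdot\frac{\mathcal B}{\Gamma\epsilon^2}\ \le\ V_n\ \le\ 250\,d\cdot\frac{\mathcal B}{\Gamma\epsilon^2}.$$
The upper bound needs none of the three assumptions, and is attained in $O(n+m)$ time. ∎

Thus the product bound is optimal up to a constant if and only if $\log|A_j|=\Omega(\mathcal P_1\cdots\mathcal P_j)$ for every $j$.

**Example 1.** Take $d$ hierarchies of height $h$ and fanout $f$. Then $\ell_j=(h-1)\log f$ for $j\ge1$, so $\Gamma=\Theta(\max\{1,h^{d-1}/\log f\})$. This gives the first row of Table I. In the third row, the terms for $j=2$ and $j=3$ have order $\log N$ and $\log^2N/\log f$, respectively, and the other two terms are bounded. ∎

**Theorem 2.** Fix $\epsilon>0$ and the heights $\mathcal P_1,\dots,\mathcal P_d$ of $d$ nominal attributes. Let $K=\prod_i\mathcal P_i-1$ and
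$$v(\epsilon)=\frac1{2\sinh^2\big(\epsilon/(4K)\big)} .$$
Then $V\le v(\epsilon)$ for all hierarchies with these heights, and $V\to v(\epsilon)$ as the smallest fanout tends to infinity. ∎

The limit is slightly below $8K^2/\epsilon^2$. It is therefore smaller than the product bound by a factor of more than $4^d$.

### B. Reduction to Data-Independent Noise

**Definition 3 (Smooth Noise).** A random vector $Z$ is *$\epsilon$-smooth* for a family of vectors $(w_x)$ if
$$\Pr\{Z+w_x-w_y\in E\}\le e^\epsilon\Pr\{Z\in E\}$$
for all $x,y$ and all measurable sets $E$. ∎

By iteration, a shift by $k(w_x-w_y)$ changes probabilities by a factor of at most $e^{k\epsilon}$. The next lemma adapts a reduction of Bhaskara et al. [8] to tables of a fixed size.

**Lemma 1.** Let $0<\gamma\le1$ and $n\ge2m\lceil\frac{2}{\gamma\epsilon}\ln\frac{2m}{\gamma^2}\rceil$. If an $\epsilon$-differentially private algorithm has error at most $\sigma^2$, then there is a $(1+2\gamma)\epsilon$-smooth vector $Z$ for $(w_x)$ with $\mathbb EZ_q^2\le(\sigma+\gamma/\epsilon)^2$ for every query $q$.

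*Proof.* See Appendix A. ∎

## IV. A Hybrid Algorithm

This section proves the upper bound of Theorem 1. The algorithm handles the large attributes $A_{j+1},\dots,A_d$ as *Privelet* does, and uses mostly Gaussian noise on the small attributes $A_1,\dots,A_j$. Section IV-A constructs that noise, and Section IV-B analyzes the algorithm.

### A. Noise for the Small Attributes

Gaussian noise fails to provide $\epsilon$-differential privacy because its tails are too light. A Laplace term that is only rarely present is enough to repair them.

**Lemma 2.** Let $0<p\le1$ and $s^2=25+5\ln(1/p)$. Let $\zeta$ be a zero-mean Gaussian with variance $s^2$. Independently, let $\xi$ be a Laplace variable of magnitude 4 with probability $p$, and zero otherwise. Then the density $u$ of $\zeta+\xi$ satisfies $|u'|\le u$.

*Proof.* See Appendix B. ∎

Fix $j\ge1$. Let $m'=\prod_{i\le j}|A_i|$, $\rho'=\prod_{i\le j}\mathcal P_i$ and $p=1/m'$. We generate a random matrix $\eta$ over $A_1,\dots,A_j$ in two steps. First, we draw each HN coefficient $c$ as an independent zero-mean Gaussian with variance $s^2\rho'/\mathcal W(c)^2$, and reconstruct a matrix from these coefficients. Second, we add an independent copy $\xi_x$ of $\xi$ to each entry $x$.

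**Lemma 3.** For every real matrix $\Delta$ and measurable set $E$,
$$\Pr\{\eta+\Delta\in E\}\le e^{\|\Delta\|_1}\Pr\{\eta\in E\}.$$
Every range-count query on $\eta$ has mean zero and variance at most $s^2\prod_{i\le j}\mathcal P_i\mathcal H_i+32$.

*Proof.* Let $S$ be the HN transform with each coefficient multiplied by its weight, and let $S^-$ be the corresponding reconstruction map. Let $e_x$ be the matrix with a 1 in entry $x$ and zeros elsewhere. Then $\eta=S^-G+\sum_x\xi_xe_x$, where $G$ is Gaussian with covariance $s^2\rho'I$.

Fix $x$. The vector $Se_x$ has entries in $[-1,1]$ and $L_1$ norm at most $\rho'$, so $\|Se_x\|_2^2\le\rho'$. Hence $G$ has the same distribution as $\zeta Se_x+G'$, where $\zeta$ is as in Lemma 2 and $G'$ is an independent Gaussian vector.

Since $S^-Se_x=e_x$, the matrix $\eta$ is distributed as $(\zeta+\xi_x)e_x$ plus an independent matrix. By Lemma 2, a shift by $te_x$ changes probabilities by a factor of at most $e^{|t|}$. Shifting one entry at a time proves the first claim.

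The second claim follows from Fact 1(b), since the variables $\xi_x$ have total variance $32pm'=32$. ∎

### B. Theoretical Analysis

Let $\rho=\prod_{i>j}\mathcal P_i$. When $j=d$, Steps 2 and 4 below apply no transform, and $\rho=\mathcal W(c)=1$.

> **Algorithm** *Split*$(T,\epsilon,j)$
> 1. Compute the frequency matrix $M$ of $T$.
> 2. Apply the HN transform along $A_{j+1},\dots,A_d$. This yields, for each coefficient index $c$, a sub-matrix $M_c$ over $A_1,\dots,A_j$.
> 3. Add to each $M_c$ an independent copy of $\eta$, multiplied by $2\rho/(\epsilon\mathcal W(c))$.
> 4. Reconstruct along $A_{j+1},\dots,A_d$, and return the resulting matrix.

The four steps take $O(n+m)$ time.

**Privacy Analysis.** Replacing a tuple changes at most two entries of $M$, each by 1. By Fact 1(a), the changes $\Delta_c$ of the sub-matrices satisfy $\sum_c\mathcal W(c)\|\Delta_c\|_1\le2\rho$. By Lemma 3, output probabilities change by a factor of at most
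$$\prod_c\exp\big(\epsilon\,\mathcal W(c)\|\Delta_c\|_1/(2\rho)\big)\le e^\epsilon .$$

**Utility Analysis.** Given a query, first sum each noisy sub-matrix over the predicates on $A_1,\dots,A_j$. This leaves one independent zero-mean noise value for each $c$. By Lemma 3 and Fact 1(b), the variance of the answer is at most
$$\frac{4}{\epsilon^2}\Big(s^2\prod_{i\le j}\mathcal P_i\mathcal H_i+32\Big)\prod_{i>j}\mathcal P_i^2\mathcal H_i\ \le\ 250\,d\cdot\frac{\mathcal B}{\epsilon^2}\cdot\frac{\ell_j}{\mathcal P_1\cdots\mathcal P_j},$$
where we used $s^2\le25+3.5j\ell_j$.

We choose the index $j$ that attains $\Gamma$, and run *Privelet* itself if that index is 0. This proves the upper bound of Theorem 1.

## V. A Matching Lower Bound

This section shows that more accurate answers would reveal too much about the cell in which a small group of tuples lies. Section V-A replaces each attribute with a complete tree. Section V-B constructs a score that detects the group, and Section V-C compares the score with the privacy guarantee.

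### A. Model Trees

A *model tree* is a complete $f$-ary tree of depth $h\ge1$, so it has $h$ levels below the root. For a leaf $x$, let $a_x$ be the 0/1 vector, indexed by the non-root nodes, that marks the $h$ nodes on the path to $x$. For a vector $u$ with the same indices, let $\|u\|^2=\mathbb E\,u_v^2$. Here $v$ is obtained by choosing a depth uniformly from $\{1,\dots,h\}$, and then a uniform node at that depth.

For a product of model trees, a cell is a tuple $x=(x_1,\dots,x_d)$ of leaves, and $a_x=a_{x_1}\otimes\dots\otimes a_{x_d}$. The norm is defined with the product of the node distributions.

**Lemma 4.** Suppose that all hierarchies are regular. There are model trees with depths $h_i\ge\mathcal P_i/6$ and fanouts $f_i$, satisfying $h_i\log f_i\ge\ell_i/6$, for which the following holds. If $Z$ is $\epsilon$-smooth for $(w_x)$ and $\mathbb EZ_q^2\le\sigma^2$ for all $q$, then there is an $\epsilon$-smooth vector $Z'$ for $(a_x)$ with
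$$\mathbb E\|Z'\|^2\le700^d\,\sigma^2\Big/\prod_i\mathcal H_i .$$

*Proof.* See Appendix C. ∎

### B. A Nested Score

For a product of $d\ge1$ model trees, define
$$L=\prod_{i=1}^dh_i,\qquad \Lambda=\min\Big\{L,\ \min_{1\le j\le d}\ h_j\log f_j\prod_{i>j}h_i\Big\}.$$
Let $\tau=\sqrt{\log(8d)}$ and $c=(24\tau)^{-2d}/16$.

**Lemma 5.** Let $k,\bar\sigma>0$, and let $X$ be a uniformly random cell. There are a function $\Phi(x,u)$, continuous in $u$, and a number $\delta>0$ with
$$\delta^2\ge c\cdot\min\{k^2L/\bar\sigma^2,\ \Lambda\},$$
such that

(a) $\mathbb E\exp\big(\Phi(X,u)^2\big)\le2$ for every fixed vector $u$;

(b) $\mathbb E\,\Phi(X,z+ka_X)\ge\delta\big(\tfrac34-\tfrac{\|z\|^2}{4\bar\sigma^2}\big)$ for every fixed vector $z$.

*Proof.* See Appendix D. ∎

The score is built one attribute at a time. Each node of the next tree receives a score from the preceding attributes. Within every sibling group, we project these scores onto the set of vectors that sum to zero and have a subgaussian empirical distribution. We then add up the projected scores along a path.

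This is where the fanout enters. A subgaussian vector with $f$ entries can contain one outlier of size about $\sqrt{\log f}$, but no larger one. The projection therefore preserves a signal up to that size, and the normalized sum over $h$ levels multiplies it by $\sqrt h$.

### C. Theoretical Analysis

We now prove the lower bound of Theorem 1. Consider an $\epsilon$-differentially private algorithm with error $\sigma^2$.

We first note that
$$\sigma\ge1/(6\epsilon).\tag{1}$$
To see this, move $k=\lceil1/\epsilon\rceil$ tuples into one cell, so that its count changes by $k$. Consider the event that the answer for this cell is less than $k/2$ away from its original count. Chebyshev's inequality on both tables, together with $k\epsilon\le2$, gives $1-4\sigma^2/k^2\le e^2\cdot4\sigma^2/k^2$. This implies (1).

Apply Lemma 1 with $\gamma=1/2$, noting that $\sigma+1/(2\epsilon)\le4\sigma$ by (1). Then apply Lemma 4. We obtain a $2\epsilon$-smooth vector $Z'$ for $(a_x)$ with
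$$\mathbb E\|Z'\|^2\le\bar\sigma^2:=16\cdot700^d\sigma^2\Big/\prod_i\mathcal H_i .$$
Lemma 4 also gives
$$L\ge6^{-d}\prod_i\mathcal P_i,\qquad \Lambda\ge6^{-d}\min_{0\le j\le d}\ \ell_j\prod_{i>j}\mathcal P_i=\frac{6^{-d}}{\Gamma}\prod_i\mathcal P_i.\tag{2}$$

**Case 1: $c\Lambda\ge50$.** Let $k=\lceil c\Lambda/(50\epsilon)\rceil$, so that $1\le k\epsilon\le c\Lambda/25$. Take $\Phi$ from Lemma 5, and let $X$ be independent of $Z'$. By Lemma 5(b),
$$\mathbb E\,\Phi(X,Z'+ka_X)\ge\delta/2 .$$
For a fixed cell $x_0$, smoothness and Lemma 5(a) give
$$\mathbb E\exp\big(\Phi(X,Z'+ka_X)^2\big)\le e^{2k\epsilon}\,\mathbb E\exp\big(\Phi(X,Z'+ka_{x_0})^2\big)\le2e^{2k\epsilon}.$$
By Jensen's inequality, $\delta^2\le4(2k\epsilon+\ln2)\le12k\epsilon$.

Since $12k\epsilon<c\Lambda$, the minimum in Lemma 5 must be attained by its first term. Hence $ck^2L/\bar\sigma^2\le12k\epsilon$, and
$$\bar\sigma^2\ge\frac{ckL}{12\epsilon}\ge\frac{c^2L\Lambda}{600\,\epsilon^2}.$$
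By (2), this gives $\sigma^2\ge c_d\mathcal B/(\Gamma\epsilon^2)$ for a constant $c_d>0$.

**Case 2: $c\Lambda<50$.** For $i\le j$ we have $\mathcal P_i\le1+\ell_i\le2\ell_j$. Every term of the minimum in (2) is therefore at least $\max_i\mathcal P_i/2$. It follows that all $\mathcal P_i$, and hence $\mathcal B$, are bounded by a function of $d$. Since $\Gamma\ge1$, the claim follows from (1), after decreasing $c_d$ if necessary.

This completes the proof of Theorem 1. ∎

## VI. The Exact Limit for Wide Hierarchies

This section proves Theorem 2. Section VI-A gives the algorithm. Section VI-B shows that it cannot be improved with nearly independent noise. Section VI-C shows that, on wide hierarchies, any noise becomes nearly independent after a suitable conditioning.

### A. Independent Geometric Noise

A *cuboid* is the set of queries obtained by fixing one level in each hierarchy. Its queries partition the cells. One cuboid contains only the public total $n$, and there are $K$ others.

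For $a>0$, let $G_a$ be a geometric variable on $\{0,1,\dots\}$ with $\Pr\{G_a=k\}\propto e^{-ak}$. Its variance is
$$g(a)=\sum_{k\ge1}ke^{-ak}=\frac1{4\sinh^2(a/2)},$$
which is convex and decreasing in $a$.

To each count in the $K$ cuboids we add the difference of two independent copies of $G_a$, with $a=\epsilon/(2K)$. This noise takes the value $k$ with probability proportional to $e^{-a|k|}$. Replacing a tuple changes at most $2K$ counts, each by 1, so the release is $\epsilon$-differentially private. Its variance is $2g(a)=v(\epsilon)$, which proves $V\le v(\epsilon)$.

The noisy counts $y$ can be turned into a frequency matrix without increasing this bound. Along each attribute we apply the top-down rule of [1], [10]. It keeps the root count, and for a node $b$ in a sibling group of size $f$ it sets
$$\hat y_b=y_b-(\text{mean of $y$ over the group})+\hat y_{\mathrm{parent}(b)}/f .$$
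This linear map produces consistent counts, and leaves consistent counts unchanged. Its squared row norms satisfy $r_b=1-1/f+r_{\mathrm{parent}(b)}/f^2\le1$. The tensor product of these maps therefore also has rows of norm at most 1.

### B. Nearly Independent Noise

Let $\gamma$ be the reciprocal of a positive integer, and let $\mu$ be a distribution on $(\gamma\mathbb Z)^{2K}$. We write $\mathrm{mom}(\mu)$ for the average of the second moments of its coordinates. We write $\mathrm{TC}(\mu)$ for its *total correlation*, which is the Kullback–Leibler divergence of $\mu$ from the product of its marginals. Let $\mathbf 1$ be the all-ones vector.

**Lemma 6.** For every $\epsilon'>0$ there is a constant $C=C(\epsilon',K,\gamma)$ such that every $\mu$ with $\mu(t\pm\mathbf 1)\le e^{\epsilon'}\mu(t)$ for all $t$ satisfies
$$\mathrm{mom}(\mu)+C\cdot\mathrm{TC}(\mu)\ \ge\ v(\epsilon')-\gamma .$$

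*Proof.* See Appendix E. ∎

### C. Theoretical Analysis

Deleting subtrees from the hierarchies cannot increase $V$, since an algorithm can be run on tables that avoid the deleted values. We may therefore choose convenient fanouts.

Let $F\ge4$ be a perfect square, and give the $i$-th hierarchy the uniform fanout $F^{\mathcal P_1\cdots\mathcal P_{i-1}}$. Denote the resulting optimal error by $V(F)$. All sufficiently wide hierarchies contain these, so it suffices to prove that $\sup_FV(F)\ge v(\epsilon)$.

The cuboid with depths $s_i\in\{0,\dots,\mathcal P_i-1\}$ has $F^\kappa$ queries, where $\kappa=\sum_is_i\mathcal P_1\cdots\mathcal P_{i-1}$. The exponent $\kappa$ takes each of the values $0,\dots,K$ exactly once, and we use it to number the cuboids. Each cuboid is thus much larger than all earlier ones together.

Consider the following independent random choices.

- Draw two uniform cells $x$ and $y$. In each cuboid $\kappa\ge1$, the query that covers $x$ and the query that covers $y$ are *targets*. This gives a list of $2K$ targets.
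- For each $\kappa\ge1$, draw $r_\kappa$ uniformly from $\{0,\dots,F^{\kappa-1/2}-1\}$. Then draw $r_\kappa$ queries of cuboid $\kappa$ uniformly with replacement. These are the *references*.

**Lemma 7.** Let $Z$ be a discrete random vector indexed by the queries, independent of these choices, whose coordinates have entropy at most $H_0$. Let $\mu$ be the conditional distribution of $Z$ on the targets, given the choices and the values of $Z$ on the references. Then
$$\mathbb E\,\mathrm{TC}(\mu)\le5KH_0/\sqrt F .$$

*Proof.* See Appendix F. ∎

Now fix $\sigma^2>\sup_FV(F)$, and let $\gamma$ be as in Section VI-B. For each $F$, apply Lemma 1 with $n$ large enough, and round every coordinate of the noise down to a multiple of $\gamma$. Rounding commutes with integer shifts. The resulting vector $Z$ is therefore $\epsilon'$-smooth and satisfies $\mathbb EZ_q^2\le\sigma'^2$, where
$$\epsilon'=(1+2\gamma)\epsilon,\qquad\sigma'=\sigma+\gamma/\epsilon+\gamma .$$
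By Gibbs' inequality, each coordinate has entropy at most $H_0=\sigma'^2+\ln\sum_{t\in\gamma\mathbb Z}e^{-t^2}$, which does not depend on $F$.

Call the choices *good* if the $2K$ targets are distinct and none of them is a reference. By a union bound, this has probability at least $1-3K/\sqrt F$.

For good choices, $w_x-w_y$ equals $0$ on the references, $1$ on the targets covering $x$, and $-1$ on the targets covering $y$. Negate the coordinates that belong to $y$, which changes neither $\mathrm{mom}(\mu)$ nor $\mathrm{TC}(\mu)$. Smoothness, applied to the joint values on the targets and references, then shows that $\mu$ satisfies the hypothesis of Lemma 6. Taking expectations and using Lemma 7, we obtain
$$\sigma'^2+\frac{5CKH_0}{\sqrt F}\ \ge\ \Pr\{\text{good}\}\cdot\big(v(\epsilon')-\gamma\big).$$
Letting $F\to\infty$ and then $\gamma\to0$ gives $\sigma^2\ge v(\epsilon)$. This completes the proof of Theorem 2. ∎

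## VII. Related Work

The work closest to our lower bound is by Ghazi et al. [3] and by Harrison and Leeman [4]. Ghazi et al. prove an $\Omega(h^2/\epsilon^2)$ bound for one binary hierarchy, by decoding the position of a group of tuples along a path. Harrison and Leeman prove a tight cubic-logarithmic bound for prefix sums. They use a martingale of clipped zero-sum scores on a 4-ary tree, and compare averages over alternate children. Bairaktari, Dahl and Larsen [5] use a related tree structure for the maximum error.

Together, [3] and [4] cover the case $d=1$ of Theorem 1, and our path scores and our treatment of ordinal attributes are close to theirs. The new ingredient is the nesting of scores across attributes. It clips by projecting onto a subgaussian ball, and so captures the dependence on the fanouts.

Lebeda, Pagh and Sejer [6] build on the nominal wavelet transform to obtain the optimal Gaussian factorization mechanism for one complete tree. Li et al. [14] optimize the linear measurements to which Laplace noise is added, and Ding et al. [15] choose which cuboids of a data cube to perturb. These works optimize within a class of algorithms, whereas Theorems 1 and 2 apply to all algorithms. The geometric methods of [7]–[9] also compare with all algorithms, but only up to polylogarithmic factors.

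Our proofs use several known ideas. Lemma 1 follows [8]. The optimality of geometric noise for a single count is due to Ghosh et al. [11], and our comparison of variances in Lemma 6 uses the sign-change argument of Karlin and Novikoff [18]. Lemma 7 applies, at several scales, the technique of conditioning on random coordinates due to Montanari [12] and to Raghavendra and Tan [13]. Lemma 3 is related in spirit to obtaining pure privacy by mixing in a rare, widely spread output [16], and by adding Laplace noise to the input [17].

## VIII. Conclusions

We have determined when the product bound of *Privelet* is optimal, and by how much it can be improved when it is not. The fanout of a hierarchy has no effect on the order of the error for one attribute, but it governs the error for several. For very wide hierarchies, independent geometric noise on every cuboid is optimal, including the constant.

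Our results are asymptotic, and the constants in Theorem 1 are too large to imply a gain on small schemas. It remains open to treat hierarchies whose fanouts vary greatly between nodes, and to find the rate of convergence in Theorem 2.

## Appendix

### A. Proof of Lemma 1

Let $B=\lceil\frac2{\gamma\epsilon}\ln\frac{2m}{\gamma^2}\rceil$, and fix a cell $x_0$. For $x\ne x_0$, draw independent integers $M_x$ with $\Pr\{M_x=B+k\}\propto e^{-\gamma\epsilon|k|}$. Let $\bar M_x$ be the point of $[0,2B]$ nearest to $M_x$. Choose $M_{x_0}$ and $\bar M_{x_0}$ so that both matrices sum to $n$. Since $n\ge2mB$, the matrix $\bar M$ is the frequency matrix of a table.

We run the algorithm $\mathcal G$ on this table, with its tuples in uniformly random order, and set
$$Z=\mathcal G(\bar M)-WM .$$

Fix cells $x,y$, and let $M'=M-e_x+e_y$. Then $Z+w_x-w_y=\mathcal G(\bar M)-WM'$. The probability of drawing $M$ is at most $e^{2\gamma\epsilon}$ times that of drawing $M'$. Moreover, $\bar M$ and $\bar M'$ differ by the replacement of at most one tuple. Summing over $M$ shows that $Z$ is $(1+2\gamma)\epsilon$-smooth.

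For $x\ne x_0$,
$$\mathbb E(M_x-\bar M_x)^2=e^{-\gamma\epsilon B}\,\mathrm{Var}(M_x)\le\frac{\gamma^4}{4m^2}\cdot\frac2{\gamma^2\epsilon^2}\le\Big(\frac\gamma{m\epsilon}\Big)^2 .$$
Each coordinate of $W(\bar M-M)$ is a combination of these $m-1$ differences with coefficients in $\{-1,0,1\}$. The triangle inequality in $L_2$ gives $(\mathbb EZ_q^2)^{1/2}\le\sigma+\gamma/\epsilon$. ∎

### B. Proof of Lemma 2

Write $u=(1-p)\varphi+p\chi$, where $\varphi$ is the density of $\zeta$ and $\chi(t)=\frac18\mathbb E\,e^{-|t-\zeta|/4}$. We have $|\chi'|\le\chi/4$ and $|\varphi'(t)|=|t|\varphi(t)/s^2$. This proves the claim for $|t|\le s^2$.

Now let $|t|\ge s^2$. Then $|\varphi'(t)|\le|t|e^{-|t|/2}/(2.5s^3)$, while Jensen's inequality gives $\chi(t)\ge\frac18e^{-(|t|+s)/4}$. The function $te^{-t/4}$ decreases for $t\ge4$, and $s\ge5$. Therefore
$$\frac{|\varphi'(t)|}{\chi(t)}\le\frac{3.2}{s}\,e^{-(s^2-s)/4}\le0.64\,e^{-s^2/5}\le0.64\,p .$$
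It follows that $|u'|\le(0.64+0.25)\,p\chi\le u$. ∎

### C. Proof of Lemma 4

We first consider a single attribute $A$, and index the vectors $w_y$ by its predicates. We will construct a model tree, a distribution $\pi$ on the predicates, and a random pair $(\iota,D)$. Here $\iota$ maps leaves to values of $A$, and $D$ is a linear map, such that
$$Dw_{\iota(x)}=a_x\ \text{ for all leaves }x,\qquad \mathbb E\|Dz\|^2\le\frac{700}{\mathcal H}\sum_S\pi(S)z_S^2\ \text{ for all }z.\tag{3}$$

**Nominal attributes.** Keep $f$ children of each retained internal node, starting from the root. This gives a model tree with $h=\mathcal P-1$ and $|A|\le f^{2h}$. Let $\iota$ be the inclusion, let $D$ select the retained non-root nodes, and let $\pi$ be the distribution that defines the norm. Then (3) holds, since $\mathcal H=4$.

**Ordinal attributes.** Let $|A|=2^l$. If $l\le3$, take $h=1$ and $f=2$, and use two singleton predicates in the same way.

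Otherwise, take $f=2$ and $h=\lfloor l/2\rfloor-1$. Then $l\le5h$, $\mathcal P\le6h$ and $\mathcal H\le3.5h$. We use only the first $3\cdot4^h$ values of $A$. For $0\le j\le h$, divide them into consecutive *level-$j$ blocks* of $4^{h-j}$ values each.

Select the middle block at level 0. For each selected block at a level $j<h$, toss an independent fair coin, and select either its first and third quarters or its second and fourth quarters. The selected blocks form a binary tree of depth $h$ whose leaves are single values. This defines $\iota$.

By induction on the level, the left and right neighbors $I^-,I^+$ of a selected block $I$ are not selected. Also, a uniform node of depth $j$ corresponds to a uniform level-$j$ block in the middle third.

Let $z_y$ denote the coordinate of the predicate $[1,y]$, and let $\bar z(I)$ be the mean of $z_y$ over $y\in I$. Define
$$(Dz)_I=\bar z(I^+)-\bar z(I^-).$$
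For $z=w_{\iota(x)}$, we have $z_y=1$ exactly when $y\ge\iota(x)$. Since $\iota(x)$ lies in neither $I^-$ nor $I^+$, the difference is 1 if $\iota(x)\in I$, and 0 otherwise. This proves the first part of (3).

For the second part, let $|z|^2=4^{-h}\sum_{y\le3\cdot4^h}z_y^2$, and define seminorms $N_j$ by
$$N_j(z)^2=4^{-j}\sum_I\big(\bar z(I^+)-\bar z(I^-)\big)^2 .$$
The sum is over the level-$j$ blocks in the middle third. Then $\mathbb E\|Dz\|^2=\frac1h\sum_{j=1}^hN_j(z)^2$.

Let $E_k$ be the operator that averages over level-$k$ blocks. The vectors $z^{(0)}=E_0z$ and $z^{(k)}=(E_k-E_{k-1})z$, for $1\le k\le h$, are orthogonal and sum to $z$. For $k>j$ we have $N_j(z^{(k)})=0$. For $k\le j$, let $b_1,b_2,\dots$ be the values of $z^{(k)}$ on the level-$k$ blocks. Then
$$4^jN_j(z^{(k)})^2\le4\sum_t(b_{t+1}-b_t)^2\le16\sum_tb_t^2=16\cdot4^k\,|z^{(k)}|^2 .$$
Hence $N_j(z)\le\sum_{k\le j}4\cdot2^{k-j}|z^{(k)}|$, and Young's convolution inequality gives $\sum_jN_j(z)^2\le64|z|^2$.

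Let $\pi$ be uniform on the $3\cdot4^h$ prefixes. Then $\mathbb E\|Dz\|^2\le\frac{192}h\sum_S\pi(S)z_S^2$. This proves (3), since $192\cdot3.5<700$.

**Several attributes.** Choose the pairs $(\iota_i,D_i)$ independently of each other and of $Z$, and let $D=D_1\otimes\dots\otimes D_d$. The second part of (3) is an inequality between positive semidefinite quadratic forms, so it is preserved by tensor products. Therefore
$$\mathbb E\|DZ\|^2\le700^d\sigma^2\Big/\prod_i\mathcal H_i .$$
Fix an outcome of the pairs for which this inequality holds, and set $Z'=DZ$. Since $D$ maps $w_{\iota(x)}-w_{\iota(y)}$ to $a_x-a_y$, the vector $Z'$ is $\epsilon$-smooth for $(a_x)$. ∎

### D. Proof of Lemma 5

We use the subgaussian norm $\|Y\|_\psi=\inf\{t>0:\mathbb E\,e^{Y^2/t^2}\le2\}$. A vector in $\mathbb R^f$ is regarded as a random variable by choosing a uniform coordinate. We need three standard properties.

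**Proposition 1.**

(i) $\|Y-\mathbb EY\|_\psi\le2\|Y\|_\psi$.

(ii) A standard basis vector $e_v\in\mathbb R^f$ has $\|e_v\|_\psi=1/\sqrt{\ln(f+1)}$.

(iii) If $Y_1,\dots,Y_h$ are martingale differences, each of conditional norm at most 1, then $\|\sum_iY_i\|_\psi\le3\sqrt h$.

*Proof.* Part (i) follows from the triangle inequality and Jensen's inequality. Part (ii) follows by solving $(e^{1/t^2}+f-1)/f=2$.

For (iii), suppose that $\mathbb EY=0$ and $\mathbb Ee^{Y^2}\le2$. Then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2}$ for all $\lambda$. For $|\lambda|\le1$, this follows from $e^t\le t+e^{t^2}$ and Jensen's inequality. For $|\lambda|\ge1$, it follows from $\lambda Y\le(\lambda^2+Y^2)/2$.

Hence $S=h^{-1/2}\sum_iY_i$ satisfies $\mathbb Ee^{\lambda S}\le e^{\lambda^2}$. For an independent standard Gaussian $G$,
$$\mathbb Ee^{S^2/6}=\mathbb Ee^{GS/\sqrt3}\le\mathbb Ee^{G^2/3}=\sqrt3<2 .\qquad∎$$

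For $r=0,\dots,d$, we construct a score $\Phi_r$ on the product of the first $r$ trees, a number $\delta_r>0$, and a function $\beta_r(x,z)\in[0,1]$. For all $u,z,x$, they will satisfy
$$\|\Phi_r(X,u)\|_\psi\le1,\tag{4}$$
$$\Phi_r(x,z+ka_x)-\Phi_r(x,z)\ge\delta_r\,\beta_r(x,z),\tag{5}$$
$$\mathbb E\,\beta_r(X,z)\ge1-\frac r{4d}-\frac{\|z\|^2}{4\bar\sigma^2}.\tag{6}$$

**Base case.** For $r=0$ there is one cell, vectors are real numbers, and $a_x=1$. Let $\Phi_0(u)$ be $u$ clipped to $[-3\bar\sigma,3\bar\sigma]$ and divided by $4\bar\sigma$. Let $\beta_0(z)$ be the indicator of $|z|\le2\bar\sigma$, and let $\delta_0=\frac14\min\{k/\bar\sigma,1\}$. Then (4) holds because $e^{9/16}<2$, and (5) and (6) are immediate.

**Construction of $\Phi_r$.** Let the $r$-th tree have depth $h$ and fanout $f$. Write a cell as $(y,x)$, where $y$ is a cell of the first $r-1$ trees and $x$ is a leaf of the $r$-th. Write a vector $u$ as a family of slices $u_v$, one for each non-root node $v$ of the $r$-th tree. Let $G(v)$ be the sibling group that contains $v$, and define
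$$s_v(y,u)=\big(\Phi_{r-1}(y,u_{v'})\big)_{v'\in G(v)}\in\mathbb R^f .$$
This vector depends on $v$ only through $G(v)$. Let $\Pi$ be the Euclidean projection onto the closed convex set
$$\mathcal C=\Big\{\xi\in\mathbb R^f:\ \sum_i\xi_i=0,\ \ \|\xi\|_\psi\le4\tau\Big\}.$$
Summing over the $h$ non-root nodes on the path to $x$, we set
$$\Phi_r\big((y,x),u\big)=\frac1{12\tau\sqrt h}\sum_v\Pi\big(s_v(y,u)\big)_v .$$

**Proof of (4).** Fix $y$ and $u$, and reveal the path to a uniform leaf one node at a time. Given the parent of $v$, the term for $v$ is a uniform coordinate of a fixed vector in $\mathcal C$. The terms are therefore martingale differences of conditional norm at most $4\tau$. Proposition 1(iii) gives (4) for each fixed $y$, and hence also for a random $y$. The same argument shows that
$$\mathbb E\,\Phi_r(X,u)=0\quad\text{for }r\ge1.\tag{7}$$

**Proof of (5).** Adding $ka_{(y,x)}$ to $z$ adds $ka_y$ to the slices on the path to $x$, and leaves the other slices unchanged. For a node $v$ on the path, the vector $s=s_v(y,z)$ therefore becomes $s+te_v$. By induction,
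$$t\ge\delta_{r-1}\,\beta_{r-1}(y,z_v)\ge0 .$$
Projections onto convex sets satisfy $\langle\Pi(s')-\Pi(s''),s'-s''\rangle\ge0$. Hence $\Pi(s+te_v)_v$ is nondecreasing in $t$, and no term of $\Phi_r$ decreases.

Call $v$ *calm* if $\|s_v(y,z)\|_\psi\le\tau$. Suppose that $v$ is calm and $0\le t\le\sqrt{\log f}$. Since $\tau^2\ge3$, Proposition 1(ii) gives $\|s+te_v\|_\psi\le2\tau$. By Proposition 1(i), subtracting the mean from $s+te_v$ gives a point of $\mathcal C$. That point is the projection onto the hyperplane that contains $\mathcal C$, so it equals $\Pi(s+te_v)$. In this range of $t$, the term for $v$ therefore increases by $t(1-1/f)\ge t/2$.

By monotonicity, the increase at a calm node is at least $\frac12\min\{t,\sqrt{\log f}\}$ for every $t\ge0$. Since $\beta_{r-1}\le1$, inequality (5) holds with
$$\delta_r=\frac{\sqrt h}{24\tau}\min\big\{\delta_{r-1},\sqrt{\log f}\big\},\qquad \beta_r\big((y,x),z\big)=\frac1h\sum_{v\text{ calm}}\beta_{r-1}(y,z_v),\tag{8}$$
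where the sum is over the calm nodes on the path.

**Proof of (6).** Fix $v$ and $z$, and let $y$ be uniform. By (4) for $r-1$, the average of $\exp(\Phi_{r-1}(y,z_{v'})^2)$ over $v'\in G(v)$ has expectation at most 2. By Markov's inequality, this average is at most $8d$ with probability at least $1-1/(4d)$. In that event $v$ is calm, by Jensen's inequality and $(8d)^{1/\tau^2}=2$.

Now let $v$ be a uniform non-root node on a uniformly random path. Then $\mathbb E_v\|z_v\|^2=\|z\|^2$, and
$$\mathbb E\,\beta_r(X,z)\ge\mathbb E_v\Big(1-\frac{r-1}{4d}-\frac{\|z_v\|^2}{4\bar\sigma^2}\Big)-\frac1{4d}.$$
This is (6).

**Conclusion.** Take $\Phi=\Phi_d$ and $\delta=\delta_d$. Part (a) of the lemma is (4), and part (b) follows from (5), (6) and (7). Unrolling (8) gives
$$\delta_d^2\ge c\cdot\min\Big\{\frac{k^2L}{\bar\sigma^2},\ L,\ \min_j\ h_j\log f_j\prod_{i>j}h_i\Big\},$$
as required. ∎

### E. Proof of Lemma 6

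We begin with a bound for one variable.

**Proposition 2.** Let $a,b>0$. Let $p$ be a distribution on $\mathbb Z$ with finite variance, such that $p(k+1)\ge e^{-a}p(k)$ and $p(k-1)\ge e^{-b}p(k)$ for all $k$. Then its variance is at least $g(a)+g(b)$.

*Proof.* Let $J$ be supported on two consecutive integers $t,t+1$ and have the same mean as $p$, minus $\mathbb EG_a-\mathbb EG_b$. Let $r$ be the distribution of $J+G_a-G_b$, with independent summands. Then $r$ has the same mean as $p$, and its variance is at least $g(a)+g(b)$.

We have $r(k+1)=e^{-a}r(k)$ for $k\ge t+1$, and $r(k-1)=e^{-b}r(k)$ for $k\le t$. So $p/r$ is nonincreasing up to $t$ and nondecreasing from $t+1$ on. The set $\{k:p(k)<r(k)\}$ is therefore an interval of integers.

If $p=r$, we are done. Otherwise the interval is nonempty. It is also bounded, because two distinct distributions whose difference changes sign only once have different means. Write it as $[k_1,k_2]$. Every term of
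$$\sum_k\big(p(k)-r(k)\big)(k-k_1)(k-k_2)$$
is nonnegative. Since the means agree, the sum equals the variance of $p$ minus the variance of $r$. ∎

Next, let $\mu=\mu_1\otimes\dots\otimes\mu_{2K}$ be a product distribution that satisfies the hypothesis of the lemma and has finite second moments. The support of each $\mu_i$ is invariant under integer shifts. Taking suprema over that support, define
$$a_i=\sup_t\ln\frac{\mu_i(t)}{\mu_i(t+1)},\qquad b_i=\sup_t\ln\frac{\mu_i(t)}{\mu_i(t-1)} .$$
These numbers are positive, since $\mu_i$ is summable. Since $\mu$ is a product, the hypothesis gives $\sum_ia_i\le\epsilon'$ and $\sum_ib_i\le\epsilon'$.

Condition the $i$-th coordinate on its fractional part, and apply Proposition 2. Its second moment is then at least $g(a_i)+g(b_i)$. As $g$ is convex and decreasing,
$$\mathrm{mom}(\mu)\ge2g\big(\epsilon'/(2K)\big)=v(\epsilon').\tag{9}$$

Finally, suppose that the lemma fails. Then for each $C=1,2,\dots$ there is a distribution $\mu^{(C)}$ that satisfies the hypothesis and has
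$$\mathrm{mom}(\mu^{(C)})+C\cdot\mathrm{TC}(\mu^{(C)})<v(\epsilon')-\gamma .$$
The second moments are bounded, so a subsequence converges in total variation to a distribution $\mu$ on $(\gamma\mathbb Z)^{2K}$. The hypothesis passes to the limit. The total correlations tend to zero, so $\mu$ is a product by Pinsker's inequality. Fatou's lemma gives $\mathrm{mom}(\mu)\le v(\epsilon')-\gamma$, which contradicts (9). ∎

### F. Proof of Lemma 7

We compute entropies $H$ and mutual informations $I$ in nats, for fixed choices of targets and references. The symbol $\mathbb E$ averages over those choices.

Let $S_\kappa$ and $S'_\kappa$ be the values of $Z$ on the two targets in cuboid $\kappa$. Let $R_\kappa$ be its values on the references in that cuboid, and let $R=(R_1,\dots,R_K)$. Let $Y_\kappa$ consist of its values on all queries in the cuboids $1,\dots,\kappa-1$. There are at most $2F^{\kappa-1}$ such queries, so $H(Y_\kappa)\le2F^{\kappa-1}H_0$.

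By the chain rule, the average of $\mathrm{TC}(\mu)$ over the values of $R$ is
$$\sum_{\kappa=1}^K\Big[I(S_\kappa;\,S_{<\kappa},S'_{<\kappa}\mid R)+I(S'_\kappa;\,S_\kappa,S_{<\kappa},S'_{<\kappa}\mid R)\Big].$$
The variables $S_{<\kappa}$, $S'_{<\kappa}$ and $R_{<\kappa}$ are functions of $Y_\kappa$. Hence the $\kappa$-th summand is at most
$$I(S_\kappa;Y_\kappa\mid R_{\ge\kappa})+I(S'_\kappa;Y_\kappa\mid R_{\ge\kappa})+I(S'_\kappa;S_\kappa\mid Y_\kappa,R_{\ge\kappa}).\tag{10}$$

Fix $\kappa$. Let $U_1,U_2,\dots$ be the values of $Z$ on a sequence of independent uniform queries from cuboid $\kappa$. The two targets in this cuboid are independent, uniform, and independent of all references. Given $r_\kappa=r$, we may therefore take $R_\kappa=U_{\le r}$, $S_\kappa=U_{r+1}$ and $S'_\kappa=U_{r+2}$.

The first two terms of (10) have the same expectation. By the chain rule,
$$\sum_{r\ge0}\mathbb E\,I(U_{r+1};Y_\kappa\mid U_{\le r},R_{>\kappa})\le H(Y_\kappa).$$

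For the third term, let $\alpha_r=\mathbb E\,H(U_{r+1}\mid U_{\le r},Y_\kappa,R_{>\kappa})$, which lies in $[0,H_0]$. By symmetry of the sequence,
$$\mathbb E\,I(U_{r+2};U_{r+1}\mid U_{\le r},Y_\kappa,R_{>\kappa})=\alpha_r-\alpha_{r+1},$$
and these differences sum to at most $H_0$.

Since $r_\kappa$ is uniform on $F^{\kappa-1/2}$ values, the expectation of (10) is at most
$$\frac{2H(Y_\kappa)+H_0}{F^{\kappa-1/2}}\le\frac{5H_0}{\sqrt F}.$$
Summing over $\kappa=1,\dots,K$ proves the lemma. ∎
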